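# The Size of BDDs representing a Shifted Addition with Case Splits and Repeated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted addition $A+(B\gg D)$ of two $n$-bit numbers needs Binary Decision Diagrams (BDDs) of exponential size, because no variable ordering suits all shifts. We ask how much freedom in the ordering removes this explosion. We allow $h$ cases with separate orderings, $k$ occurrences of each variable in an ordering, and $c$ tests of each variable on a path, where $h\le n$ and $c\le k\le n$. For every fixed $c$, the logarithm of the minimum size for sum bit $n-1$ is $\Theta(n/(hk^2)+\log n)$. For one diagram with unrestricted tests and $k\le\frac12\sqrt{\log n}$, it is $n/4^k$ up to a factor polynomial in $k$. In this range, the exponential loss in $k$ in the classical lower bound method for oblivious branching programs is therefore necessary. Polynomial size for one diagram needs $k=\Omega(\sqrt{n/\log n})$ if $c$ is fixed, whereas with unrestricted tests $k=n^{1/2-\varepsilon}$ suffices for a very small constant $\varepsilon>0$. The lower bounds extend to floating point addition with $n$ fraction bits and at least $n+2$ normal exponents.

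## 1. Introduction

BDDs [1] are a standard tool for verifying arithmetic circuits, and their success depends on a good variable ordering. Integer addition has one, while multiplication has none [2]. Kleinekathöfer, Mahzoon and Drechsler [3] showed that the shifted addition, which occurs in every floating point adder, also needs size $2^{\Omega(n)}$. Qin [4] recently studied a related restriction of multiplication, again for a single ordering.

For each fixed shift, however, the function is an ordinary addition. Verifiers for floating point adders therefore split the problem into cases [5, 6]. The corresponding representation is the partitioned BDD, for which hierarchy results are known [7, 8]. A second remedy is to repeat variables in the ordering, as in indexed BDDs [9]. With $k$ occurrences per variable, the method of Alon and Maass [10] gives lower bounds of the form $2^{n/2^{O(k)}}$, and Gergov [11] applied it to multiplication. In contrast, dividing the columns of a shifted addition among $k$ passes only divides the exponent by $k$.

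In this paper we ask how much these remedies can achieve for the shifted addition. We are not aware of an earlier treatment of this question. Let $S(n;h,k,c)$ be the minimum size for sum bit $n-1$ with $h$ cases, $k$ occurrences per variable in each ordering, and $c$ tests per variable on each path (Definition 2). Logarithms are binary.

**Theorem 1.** *Let $n\ge2$, $1\le h\le n$ and $1\le c\le k\le n$, and put $W=n/(h\,k^2\,4^c)$. Then*

$$\frac{W}{256}\;\le\;\log S(n;h,k,c)\;\le\;256\,c^{7/2}\,W+6\cdot16^{(c-1)^2}+O(\log n).$$

*The hidden constant is absolute, and the upper bound holds for every output bit.*

As long as the additive terms do not dominate, cases reduce the exponent linearly, repeated occurrences quadratically, and repeated tests exponentially. For fixed $c$, one diagram reaches polynomial size at $k=\Theta(\sqrt{n/\log n})$. Unrestricted tests lower this threshold by a power of $n$.

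**Theorem 2.** *Let $\varepsilon=10^{-10}$ and $k=\lfloor n^{1/2-\varepsilon}\rfloor$. Then $S(n;1,k,k)=n^{O(1)}$ as $n\to\infty$, and the same holds for every output bit.*

The main contribution is the two upper bounds. The proofs use the following earlier ideas.

- The lower bound combines averaging over shifts [2, 3] with the standard decomposition of a branching program into traces and randomly colored segments [12, 13].
- The factor $k^2$ comes from a grid arrangement as in depth-two shifting networks [14]. A trade-off of the same shape is known for multi-output pointer chasing [15].
- Pudlák, Rödl and Sgall [16] and Ambainis [17] showed that coding can beat routing for shifts in communication games. The set system behind our factor $4^c$ is known from coded caching [18, 19].
- Theorem 2 adapts the geometric construction of Alon, Moitra and Sudakov [20], which builds on work of Fox and Loh. Its use of a decomposition into a sparse and a low rank matrix is in the spirit of [16, 21].

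## 2. Preliminaries

We write $[t]=\{0,\dots,t-1\}$, and $\mathbf 1(P)$ for the truth value of a statement $P$.

### 2.1 Shifted Addition

Let $A=\sum_{i<n}a_i2^i$ and $B=\sum_{j<n}b_j2^j$, with $a_i=b_i=0$ for $i\ge n$. The binary number $D$ has at most $n$ bits and can take every value in $[n]$. For $0\le q\le n$, we denote bit $q$ of $A+\lfloor B/2^D\rfloor$ by $sAdd^n_q$.

Put $p=\min(D,n)$. *Column* $i$ is the pair $(a_i,b_{i+p})$. It is *decisive* if its two bits are equal. Every other column propagates the incoming carry. Hence

$$sAdd^n_q=a_q\oplus b_{q+p}\oplus a_{i^*},\tag{1}$$

where $i^*$ is the highest decisive column below $q$. If there is none, the last term is $0$.

**Definition 1.** A function of $A$, $B$ and further variables *contains all alignments* if, for every $1\le p<n$, the variables outside the columns $0,\dots,n-p-1$ can be fixed so that the function becomes

$$\mathbf 1\big(\Sigma_p\ge2^{n-p}\big),\qquad\text{where }\ \Sigma_p=\sum_{i<n-p}(a_i+b_{i+p})2^i .$$

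**Example 1.** The function $sAdd^n_{n-1}$ contains all alignments. Set $D=p$, $a_{n-1}=0$, $a_i=1$ for $n-p\le i\le n-2$, and $b_j=0$ for $j<p$.

### 2.2 Binary Decision Diagrams

An *ordering* is a sequence of variables, possibly with repetitions. A BDD over an ordering is a rooted acyclic graph with sinks $0$ and $1$. Each inner node is assigned a position of the ordering, tests the variable at that position, and has a $0$-edge and a $1$-edge. Every edge leads to a later position or to a sink.

**Definition 2.** An *$(h,k,c)$-BDD* for $f$ consists of at most $h$ node-disjoint BDDs, called *parts*, whose disjunction is $f$. Each part has its own ordering, in which every variable occurs at most $k$ times. Every directed path tests each variable at most $c$ times. The *size* is the total number of nodes. We denote the minimum size for $sAdd^n_{n-1}$ by $S(n;h,k,c)$.

The bound $c$ also applies to paths that no input follows. The cases may overlap and may depend on all inputs.

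**Example 2.** A $(1,1,1)$-BDD is an ordinary ordered BDD, and $(h,1,1)$-BDDs cover every split into $h$ cases. A $(1,k,1)$-BDD is a free BDD that may choose which occurrence of a variable to use. A $(1,k,k)$-BDD is an oblivious read-$k$ branching program. This includes indexed BDDs with $k$ layers.

We describe BDDs as procedures that move once through an ordering. At each position the procedure tests or skips the variable, and then updates its memory by an arbitrary function, which may depend on the position. Take one node for each reachable pair of a position and a memory content at which a test is made. An ordering of length $T$ and $w$ bits of memory then give

$$\text{at most }\ T2^w+2\ \text{ nodes.}\tag{2}$$

All orderings that we construct begin with $D$, most significant bit first. The procedure computes $p$ with $O(\log n)$ bits by the updates $p\leftarrow\min(2p+\text{bit},n)$, and it never changes $p$ afterwards.

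### 2.3 Fooling sets

A *window* is a possibly empty interval of positions of an ordering. The next lemma extends the fooling set argument from one cut to many windows.

**Lemma 1.** *Let an $(h,k,c)$-BDD of size $S$ represent $f$, and let each of its orderings be divided into $m$ windows. Let $(y_i,z_i)$, $i\in F$, be disjoint pairs of variables such that no window contains both variables of a pair. Fix all other variables. For $u,v\in\{0,1\}^F$, let $x(u,v)$ be the input with $y_i=u_i$ and $z_i=1-v_i$. If $f(x(u,v))=\mathbf 1(u\ge v)$ for some linear order on $\{0,1\}^F$, then*

$$\log S\ge\frac{|F|}{4^c\,m}.$$

*Proof.* For each $u$, choose a part that accepts $x(u,u)$. Let $\nu_t$ be the first node of the accepting path that lies in window $t$ or later, where sinks lie after all windows. We call $(\nu_1,\dots,\nu_m)$ the *trace* of $u$. There are at most $S^m$ traces, and each determines its part.

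Fix a trace and let $\nu_{m+1}$ be the $1$-sink of its part. A *$t$-segment* is a path from $\nu_t$ to $\nu_{t+1}$ whose nodes, except the last, lie in window $t$. Let $V_t$ be the set of variables tested at those nodes, taken over all $t$-segments. Any choice of one segment for each $t$ forms a directed path. Hence every variable belongs to at most $c$ of the sets $V_t$. Moreover, no $V_t$ contains both $y_i$ and $z_i$.

Color the indices $t$ red or blue, independently and uniformly. Call $i$ *good* if all $t$ with $y_i\in V_t$ are red and all $t$ with $z_i\in V_t$ are blue. This has probability at least $4^{-c}$. Fix a coloring whose set $I$ of good indices satisfies $|I|\ge4^{-c}|F|$.

Suppose that $u<v$ both have the fixed trace and agree outside $I$. Then $x(u,v)$ agrees with $x(u,u)$ on every red $V_t$ and with $x(v,v)$ on every blue $V_t$. It therefore follows the red segments of the first input and the blue segments of the second, and it is accepted. This contradicts $f(x(u,v))=0$.

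Thus each trace belongs to at most $2^{|F|-4^{-c}|F|}$ strings $u$, which gives $S^m\ge2^{4^{-c}|F|}$. ∎

## 3. Complexity of the Shifted Addition

Two points distinguish our setting from the single ordering considered in [3].

- **Choice of the shift.** The lower bound needs one shift that is bad for all orderings at once. We find it by counting pairs of variables in short windows.
- **Separated columns.** With one test per variable, the first bit of a column has to be remembered until its partner arrives. With repeated tests, a few sums can replace many such bits.

Lemmas 2 and 4 below, together with Example 1, prove Theorem 1.

### 3.1 The lower bound

**Lemma 2.** *If $n\ge2$ and $f$ contains all alignments, then every $(h,k,c)$-BDD for $f$ has size at least $2^{W/256}$.*

*Proof.* The size is at least $2$, so we may assume $W>256$. Let $m=32hk^2$, and note that $m\le2kn$. Divide each ordering into $m$ windows, each containing at most $\lceil2kn/m\rceil\le4kn/m$ occurrences of bits of $A$ and $B$.

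Call a pair $(a_i,b_j)$ *close* if both variables occur in a common window of some ordering. The number of close pairs is at most

$$hm\left(\frac{2kn}{m}\right)^2=\frac{n^2}{8}.$$

Among the $n(n-1)/2$ pairs with $i<j$, at least $n(n-1)/4$ are therefore not close. Hence for some $1\le p<n$, at least $n/4$ of the columns $0,\dots,n-p-1$ are not close. Let $F$ consist of these columns without column $0$. Then $|F|\ge n/8$.

Apply the restriction of Definition 1 for this $p$. Set column $0$ to $(1,1)$ and the remaining columns outside $F$ to $(1,0)$. If $a_i=u_i$ and $b_{i+p}=1-v_i$ for $i\in F$, then

$$\Sigma_p=2^{n-p}+\sum_{i\in F}(u_i-v_i)2^i .$$

The function is thus $\mathbf 1(u\ge v)$ for the order of binary numbers. Lemma 1 gives $\log S\ge n/(8\cdot4^cm)=W/256$. ∎

### 3.2 The upper bound

We first compare two strings when each bit is shown $r$ times. Corresponding bits need not appear in a common window.

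**Example 3.** Suppose that one window shows $u,v'$ and another shows $u',v$. Neither window contains both factors of $uv$ or of $u'v'$. However,

$$uv+u'v'=(u+u')(v+v')-uv'-u'v,$$

and each of the last two terms can be evaluated within one window. The next lemma recovers the sum of $\binom{2r}{r}$ products from two counters in the same way.

**Lemma 3.** *Let $r\ge1$ and $M=\binom{2r}{r}$. Let $\mathcal X$ be the family of $r$-element subsets of $[M]$, and put $N=|\mathcal X|$. Bits $u_{X,Y}$ and $v_{X,Y}$, for $X,Y\in\mathcal X$, are shown in $M$ successive windows. Window $t\in[M]$ shows the $u_{X,Y}$ with $t\in X$ and the $v_{X,Y}$ with $t\in Y$. Then the Hamming distance $\Delta$ of $u$ and $v$ can be computed with at most $8rN^2/M$ bits of memory.*

*Proof.* Call a monomial *local* if some window shows all its variables. For every $Z\subseteq[M]$ of size $2r$, define

$$U_Z=\sum_{X\subset Z}u_{X,Z\setminus X},\qquad V_Z=\sum_{Y\subset Z}v_{Z\setminus Y,Y},$$

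where $X$ and $Y$ range over $\mathcal X$.

Consider a term $u_{X,Z\setminus X}\,v_{Z\setminus Y,Y}$ of $U_ZV_Z$. If $X$ and $Y$ intersect, it is local. Otherwise $Y=Z\setminus X$, and the term is $u_{X,Y}v_{X,Y}$. Each disjoint pair $(X,Y)$ arises in this way from exactly one $Z$. The products $u_{X,Y}v_{X,Y}$ with $X\cap Y\neq\emptyset$ are local, and so are single bits. Consequently

$$\Delta=\sum_{X,Y}\big(u_{X,Y}+v_{X,Y}-2u_{X,Y}v_{X,Y}\big)=\Lambda-2\sum_ZU_ZV_Z,\tag{3}$$

where $\Lambda$ is an integer combination of local monomials. Assign each of these monomials to one window that shows it.

The procedure stores three things.

1. **The bits of the current window.** There are $2N\binom{M-1}{r-1}=2rN^2/M$ of them.
2. **Running totals for all $U_Z$ and $V_Z$.** A bit is added when it first appears. Each $Z$ accounts for $M$ disjoint pairs, so there are at most $N^2/M$ sets $Z$. Each total is at most $M<4^r$. This takes at most $4rN^2/M$ bits.
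3. **A running total for $\Lambda$ modulo $N^2+1$.** It is updated at the end of each window. Since $N\ge M$, it takes at most $2N\le2rN^2/M$ bits.

After the last window, Eq. (3) gives $\Delta$ modulo $N^2+1$. This determines $\Delta$, because $0\le\Delta\le N^2$. ∎

To apply Lemma 3, we need an ordering that produces this pattern of windows for every shift of a case.

**Lemma 4.** *Let $n,h,k,c$ be as in Theorem 1 and let $0\le q\le n$. Then $sAdd^n_q$ has an $(h,k,c)$-BDD whose size $S$ satisfies*

$$\log S\le256\,c^{7/2}W+6\cdot16^{(c-1)^2}+O(\log n).$$

*Its cases are disjoint, and neither the cases nor the orderings depend on $q$.*

*Proof.* Put $r=c-1$ and $g=\lfloor k/c\rfloor$. Define $M$, $\mathcal X$ and $N$ as in Lemma 3. For $r=0$ this means $M=N=1$ and $\mathcal X=\{\emptyset\}$. Let $Q=gN$, and identify $[Q]$ with $[g]\times\mathcal X$ by a fixed bijection.

Part $\eta\in[h]$ rejects unless $p\equiv\eta\pmod h$. From now on let $p=\eta+hp'$ with $p'\ge0$.

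*Labels.* We label the operand bits independently of $p$. This includes the constant bits with index at least $n$.

- If $i=\rho+hi'$ with $\rho\in[h]$, then $a_i$ has the label $(\rho,\alpha,X)$, where $(\alpha,X)=i'\bmod Q$.
- If $j=\eta+\rho+hj'$ with $\rho\in[h]$ and $j'\ge0$, then $b_j$ has the label $(\rho,\beta,Y)$, where $(\beta,Y)=\lfloor j'/Q\rfloor\bmod Q$.

The bits $b_j$ with $j<\eta$ are not needed in this part.

*The ordering.* After $D$, there is one *phase* for each $(\rho,\alpha,\beta)\in[h]\times[g]\times[g]$. It involves the bits of $A$ with labels $(\rho,\alpha,X)$ and the bits of $B$ with labels $(\rho,\beta,Y)$, for all $X$ and $Y$. The phase begins with $M$ windows, where window $t$ lists those of its variables whose set $X$ or $Y$ contains $t$. A *closing window* then lists all variables of the phase. Constant bits are left out of the ordering, as the procedure knows them.

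A variable takes part in at most $g$ phases and occurs $r+1=c$ times in each. It therefore occurs at most $k$ times.

*Groups of columns.* The two bits of column $i=\rho+hi'$ have the same $\rho$, and $j'=i'+p'$. Hence exactly one phase involves both bits, and we assign the column to that phase.

Let $J=\lceil n/(hQ^2)\rceil$. For each $\rho$, divide the columns with $0\le i'<JQ^2$ into $J$ blocks of $Q^2$ consecutive values of $i'$. These blocks cover all columns below $n$.

Within a block, $j'$ runs through all residues modulo $Q^2$. The pair $(j'\bmod Q,\ \lfloor j'/Q\rfloor\bmod Q)$ thus takes every value exactly once. Since $i'=j'-p'$, so does the pair

$$(i'\bmod Q,\ \lfloor j'/Q\rfloor\bmod Q).$$

A phase $(\rho,\alpha,\beta)$ therefore receives, from each of the $J$ blocks for $\rho$, exactly one column for every $(X,Y)\in\mathcal X^2$. We call these $N^2$ columns a *group*. The groups of a phase lie in disjoint intervals of columns, so they are ordered by significance.

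*The procedure.* Put $u_i=a_i$ and $v_i=1-b_{i+p}$ for $i<q$, and $u_i=v_i=0$ for $i\ge q$. Then $u_i\ne v_i$ exactly for the decisive columns below $q$. Between phases we store $p$, the highest such column found so far, and its bit of $A$. We also read and store $a_q$ and $b_{q+p}$ at their first occurrences.

For $c=1$, each group is a single column. In the closing window we store all $J$ columns of the phase and then update the highest decisive column. This takes $2J\le8W+2$ additional bits, which is within the claimed bound.

For $c\ge2$, the first $M$ windows show each group as required by Lemma 3. We run that procedure on all $J$ groups in parallel and select the highest group with nonzero distance, if there is one. In the closing window we store its $2N^2$ bits. They determine the highest decisive column below $q$ in this phase, and we update the stored column.

After the last phase, Eq. (1) gives the output.

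The bits of $D$ and of column $q$ are tested at most once. Every other bit is tested only in the phase of its column, which is determined by the stored value $p$. Hence every directed path tests each variable at most $c$ times. This includes paths with inconsistent answers, on which the rest of the memory may be updated arbitrarily.

*Memory for $c\ge2$.* Since $M\ge2r$, the memory is at most

$$J\cdot\frac{8rN^2}{M}+2N^2+O(\log n)\le\frac{8rn}{hg^2M}+6N^2+O(\log n).$$

We have $g\ge k/(2c)$ and $M\ge4^r/(2\sqrt r)$, so the first term is at most $256\,c^{7/2}W$. Also $N\le M^r\le4^{r^2}$, so $N^2\le16^{(c-1)^2}$.

Each of the $h\le n$ orderings has length at most $(2k+1)n$. Eq. (2) completes the proof. ∎

**Example 4.** Let $h=c=1$ and $k=2$. The bits of $A$ have $\alpha=0,1,0,1,\dots$, and the bits of $B$ have $\beta=0,0,1,1,0,0,\dots$. For $p=1$, the first four columns go to the phases $(\alpha,\beta)=(0,0),(1,1),(0,1),(1,0)$. For every shift, any four consecutive columns go to four different phases.

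**Corollary 1.** *Let $n,h,k,c$ be as in Theorem 1.*

1. *For every fixed $c$, $\ \log S(n;h,k,c)=\Theta\big(n/(hk^2)+\log n\big)$. The size is polynomial if and only if $hk^2=\Omega(n/\log n)$.*
2. *For $k\le\frac12\sqrt{\log n}$,*

$$\frac{1}{256\,k^2}\cdot\frac{n}{4^k}\;\le\;\log S(n;1,k,k)\;\le\;O\!\left(k^{3/2}\cdot\frac{n}{4^k}\right).$$

*Proof.* The function depends on all bits of $A$, so $S\ge n$. With Theorem 1 this gives the first claim. In the second claim, $16^{(k-1)^2}4^k\le2^{4k^2}\le n$ and $\log n=O(n/4^k)$, so both additive terms are absorbed. ∎

### 3.3 Polynomial size below the square root

The additive term $6\cdot16^{(c-1)^2}$ prevents Lemma 4 from proving Theorem 2. We instead write every shift matrix as a matrix of low rank plus a sparse matrix, whose possible nonzero positions do not depend on the shift.

**Lemma 5.** *Let $\delta=10^{-9}$, let $d$ be sufficiently large, and put $H=83^d$ and $g=\lceil H^{(1-\delta)/2}\rceil$. There is a set $G\subseteq[H]^2$, with at most $g^2$ elements in each row and each column, that has the following property. For every integer $p\ge0$ there are sets $K_0,\dots,K_{g-1}\subseteq[H]$ and an integer matrix $E$ vanishing outside $G$ such that, for all $i,j\in[H]$,*

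$$\mathbf 1(j=i+p)=E(i,j)+\sum_{\kappa\in[g]}\mathbf 1(i\in K_\kappa)\,\mathbf 1(j-p\in K_\kappa).\tag{4}$$

*Proof.* Write $i\in[H]$ in base $83$ and subtract $41$ from each digit. This gives a vector $x(i)\in\{-41,\dots,41\}^d$. Define the symmetric set

$$G=\{(i,j):|\langle x(i),x(j)\rangle|>d/4\}.$$

For fixed $i$ and uniform $j$, the inner product is a sum of $d$ independent terms with mean $0$ and absolute value at most $41^2$. By Hoeffding's inequality, $(i,j)\in G$ has probability at most $2\exp(-d/(32\cdot41^4))$. Since $32\cdot41^4\ln83<5\cdot10^8$, this is at most $H^{-\delta}$ for large $d$. Each row and column thus has at most $H^{1-\delta}\le g^2$ elements.

The number of $z\in\mathbb Z^d$ with $\|z\|^2\le d$ is at most

$$\sum_{z\in\mathbb Z^d}2^{\,d-\|z\|^2}=\Big(2\sum_{t\in\mathbb Z}2^{-t^2}\Big)^d\le4.3^d .$$

We can therefore color the vectors $x(i)$ greedily with at most $4.3^d$ colors so that distinct vectors of the same color have squared distance greater than $d$.

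Now fix $p$, and let $P$ be the set of all $i\in[H]$ with $i+p<H$ and $(i,i+p)\notin G$. Partition $P$ according to three values: the color of $x(i)$, the number $\|x(i)\|^2$, and the vector $x(i+p)-x(i)$. The last is determined by the carries in the addition $i+p$, so it has at most $2^d$ possible values. For large $d$, the number of classes is at most

$$4.3^d\,(41^2d+1)\,2^d\le9^d\le g.$$

Let the $K_\kappa$ be these classes, padded with empty sets, and define $E$ by Eq. (4).

Let $i\ne i'$ lie in the same class. Put $x=x(i)$ and $x'=x(i')$, and let $\tau$ be their common difference vector. Since $\|x\|=\|x'\|$,

$$\langle x,x'+\tau\rangle=\langle x,x+\tau\rangle-\tfrac12\|x-x'\|^2<\tfrac d4-\tfrac d2=-\tfrac d4 .$$

Hence $(i,i'+p)\in G$. For $(i,j)\notin G$, the sum in Eq. (4) is therefore $0$ if $j\ne i+p$. If $j=i+p$, then $i\in P$ and the sum is $1$. In both cases $E(i,j)=0$. ∎

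*Proof of Theorem 2.* Put $s=g^2$, and take the smallest $d$ allowed by Lemma 5 with $Hs\ge2n$. Then $Hs=O(n)$ and $s=\Theta(H^{1-\delta})$, so

$$s=O\big(n^{(1-\delta)/(2-\delta)}\big)=O\big(n^{1/2-\delta/4}\big).$$

*One round.* For $i,j\in[Hs]$, let $y_i$ be a bit determined by $a_i$, and let $z_j$ be a bit determined by $b_j$. The rules for these bits may depend on the index and on data stored before the round. We first show how to compute

$$\Pi=\sum_{j=i+p}y_iz_j \pmod{n+1}$$

with $O(\log n)$ bits of memory and at most $4s$ occurrences of each variable.

A *box* is a pair $(I,I')$ of index sets. It contributes to the ordering the variables $a_i$ with $i\in I$, followed by the variables $b_j$ with $j\in I'$. While passing a box, the procedure can evaluate a linear form in these $y_i$ and a linear form in these $z_j$, and add their product to a running total. This needs three registers modulo $n+1$. The coefficients may depend on $p$, but the boxes must not.

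Write $i=si_1+i_0$, $j=sj_1+j_0$ and $p=sp_1+p_0$ with $i_0,j_0,p_0\in[s]$. Then

$$\mathbf 1(j=i+p)=\sum_{e\in\{0,1\}}\mathbf 1(j_1=i_1+p_1+e)\,\mathbf 1(j_0=i_0+p_0-es).$$

Fix $e$, put $\sigma=p_0-es$, and expand the first factor by Eq. (4) for the shift $p_1+e$. We index $y$ and $z$ by the pairs $(i_1,i_0)$ and $(j_1,j_0)$, and read terms with an index out of range as $0$. The contribution of $e$ to $\Pi$ is a sum of products of two kinds.

1. For each $(i_1,j_0)\in[H]\times[s]$ there is the product
$$y_{i_1,\,j_0-\sigma}\cdot\sum_{j_1}E(i_1,j_1)\,z_{j_1,j_0}.$$
We give it the box with $I=\{i_1\}\times[s]$ and $I'=\{j_1:(i_1,j_1)\in G\}\times\{j_0\}$. Each $a_i$ lies in $s$ of these boxes. By the bound on the columns of $G$, each $b_j$ lies in at most $s$.

2. For each $\kappa\in[g]$ and each $(i_0,j_0)\in[s]^2$ with $j_0=i_0+\sigma$ there is the product
$$\Big(\sum_{i_1\in K_\kappa}y_{i_1,i_0}\Big)\Big(\sum_{j_1\in K_\kappa+p_1+e}z_{j_1,j_0}\Big).$$
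We provide one box for each $(\kappa,\alpha,\beta)\in[g]^3$, with $I=\{i:i_0\bmod g=\alpha\}$ and $I'=\{j:\lfloor j_0/g\rfloor=\beta\}$. Each product goes to the box given by its $\kappa$, $i_0$ and $j_0$. Since $\alpha$ and $\sigma$ determine $j_0\bmod g$, each box receives at most one product. Each variable lies in $g^2=s$ of these boxes.

None of the boxes depends on $p$. Over both values of $e$, each variable occurs at most $4s$ times.

*Finding the carry.* The number of decisive columns in an interval $R\subseteq[q]$ is

$$\sum_{i\in R}a_ib_{i+p}+\sum_{i\in R}(1-a_i)(1-b_{i+p}).$$

All indices are below $2n\le Hs$, and the value is at most $n$. Two rounds, with $y_i=0$ outside $R$, therefore compute it exactly.

We start with $R=[q]$ and halve it $\lceil\log n\rceil$ times. Each time we keep the upper half if it contains a decisive column, and the lower half otherwise. If a decisive column below $q$ exists, the remaining column is the highest one. One last pass through all variables reads this column and column $q$, and Eq. (1) gives the output.

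The memory is $O(\log n)$. Each variable occurs at most $8s\lceil\log n\rceil+1$ times, which is at most $n^{1/2-\varepsilon}$ for large $n$. By Eq. (2), the size is polynomial. ∎

## 4. Floating Point Addition

Lemma 2 also applies to the rounded output of a complete floating point adder.

**Corollary 2.** *Consider a binary floating point format with $n\ge2$ fraction bits, a hidden leading one, and at least $n+2$ consecutive normal exponents, stored in biased binary form. Under every IEEE rounding mode, an $(h,k,c)$-BDD for the lowest exponent bit of the sum has size at least $2^{W/256}$. In particular, ordinary BDDs of total size polynomial in $n$ require $\Omega(n/\log n)$ cases, however the cases and their orderings are chosen.*

*Proof.* We show that this bit contains all alignments. Choose an even stored exponent $e$ such that $e-n+1,\dots,e+1$ are all normal. For $1\le p<n$, take positive operands with fractions $A$ and $B$ and stored exponents $e$ and $e-p$. Set $b_j=0$ for $j<p$, $a_{n-p}=0$, and $a_i=1$ for $n-p<i<n$.

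In units of the last place of the first operand, the exact sum is

$$2^{n+1}-2^{n-p}+\Sigma_p .$$

If $\Sigma_p<2^{n-p}$, this is an integer in $[2^n,2^{n+1})$, and it is represented exactly with exponent $e$. Otherwise it lies between the representable values $2^{n+1}$ and $3\cdot2^n$, so the rounded sum has exponent $e+1$. The lowest exponent bit is thus $\mathbf 1(\Sigma_p\ge2^{n-p})$, and Lemma 2 applies. ∎

Using one case per alignment gives $\Theta(n)$ cases. By Corollary 2, no other split into ordinary BDDs of polynomial size can save more than a logarithmic factor in this number.

## 5. Conclusion

For a fixed number of tests per variable, we determined the logarithm of the BDD size of the shifted addition up to a constant factor, for all numbers of cases and occurrences up to $n$. With unrestricted tests and $k\le\frac12\sqrt{\log n}$ occurrences, we determined it up to a factor polynomial in $k$. In that range the exponent decays like $4^{-k}$, so no lower bound method can avoid this decay for the shifted addition.

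These are asymptotic statements about the size of a representation. Diagrams with repeated tests are not canonical, and we do not claim a faster verification algorithm.

The least $k$ for which one diagram with unrestricted tests has polynomial size remains open. Theorems 1 and 2 place it between $(\frac12-o(1))\log n$ and $n^{1/2-\varepsilon}$. We have not tried to optimize $\varepsilon$.

## References

[1] R. E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Trans. Computers 35 (1986).

[2] R. E. Bryant, On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication, IEEE Trans. Computers 40 (1991).

[3] J. Kleinekathöfer, A. Mahzoon, R. Drechsler, Lower bound proof for the size of BDDs representing a shifted addition, arXiv:2209.12477; Inform. Process. Lett. (2025).

[4] T. Qin, Upper and lower bounds on the OBDD-width of a special integer multiplication, arXiv:2608.30664.

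[5] Y.-A. Chen, R. E. Bryant, Verification of floating-point adders, CAV 1998.

[6] J. Kleinekathöfer, A. Mahzoon, R. Drechsler, Polynomial formal verification of floating point adders, DATE 2023.

[7] B. Bollig, I. Wegener, Complexity theoretical results on partitioned (nondeterministic) binary decision diagrams, Theory Comput. Syst. 32 (1999).

[8] P. Ďuriš, J. Hromkovič, S. Jukna, M. Sauerhoff, G. Schnitger, On multipartition communication complexity, STACS 2001.

[9] J. Jain, J. Bitner, M. S. Abadir, J. A. Abraham, D. S. Fussell, Indexed BDDs: algorithmic advances in techniques to represent and verify Boolean functions, IEEE Trans. Computers 46 (1997).

[10] N. Alon, W. Maass, Meanders and their applications in lower bounds arguments, J. Comput. Syst. Sci. 37 (1988).

[11] J. Gergov, Time-space tradeoffs for integer multiplication on various types of input oblivious sequential machines, Inform. Process. Lett. 51 (1994).

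[12] A. Borodin, A. Razborov, R. Smolensky, On lower bounds for read-$k$-times branching programs, Comput. Complexity 3 (1993).

[13] P. Beame, T. S. Jayram, M. Saks, Time-space tradeoffs for branching programs, J. Comput. Syst. Sci. 63 (2001).

[14] N. Pippenger, A. C.-C. Yao, Rearrangeable networks with limited depth, SIAM J. Algebraic Discrete Methods 3 (1982).

[15] H. Yu, W. Zhan, Randomized vs. deterministic separation in time-space tradeoffs of multi-output functions, arXiv:2306.15817.

[16] P. Pudlák, V. Rödl, J. Sgall, Boolean circuits, tensor ranks, and communication complexity, SIAM J. Comput. 26 (1997).

[17] A. Ambainis, Upper bounds on multiparty communication complexity of shifts, STACS 1996.

[18] M. A. Maddah-Ali, U. Niesen, Fundamental limits of caching, IEEE Trans. Inform. Theory 60 (2014).

[19] C. Shangguan, Y. Zhang, G. Ge, Centralized coded caching schemes: a hypergraph theoretical approach, IEEE Trans. Inform. Theory 64 (2018).

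[20] N. Alon, A. Moitra, B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, STOC 2012; arXiv:1111.0253.

[21] J. Alman, Kronecker products, low-depth circuits, and matrix rigidity, STOC 2021.
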